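# Minimax optimal small-loss bounds for the last iterate of online regularized pairwise learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Guo, Ying and Zhou proved that the last iterate of online regularized pairwise learning approaches the regularization function at the mean square rate $\mathcal O(\log T/(\lambda^2T))$. They left open a comparable bound with high probability. We prove a Bernstein-type inequality for the same iterate. It gives the rate $\mathcal O(p_\lambda/(\lambda^2T))$, where $p_\lambda\le1$ is comparable to the minimal regularized risk and can be of order $\lambda$. The result covers the hinge loss and needs no assumption on the distribution. A minimax lower bound shows that the rate is optimal jointly in $T$, $\lambda$ and $p_\lambda$. We also determine, up to absolute constants, the worst-case mean square error for every sequence of step sizes $\eta_t<1/\lambda$. Nonincreasing step sizes give almost sure convergence on all problems exactly when $\sum_t\eta_t=\infty$ and $\eta_t\log t\to0$.

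**Keywords** Pairwise learning · Online learning · Small-loss bounds · Minimax rates · RKHS

**Mathematics Subject Classification** 68Q32 · 68T05 · 62L20 · 62C20

## 1 Introduction

Let $\mathcal X$ be a subset of a Euclidean space and let $\mathcal Y\subseteq\mathbb R$. Examples $z_t=(x_t,y_t)$, $t\in\mathbb N$, are drawn independently from an unknown distribution $\rho$ on $\mathcal Z=\mathcal X\times\mathcal Y$. In ranking, metric learning and AUC maximization, a hypothesis is a function $f:\mathcal X^2\to\mathbb R$ and its loss is evaluated on two examples at once. Such tasks are called *pairwise learning* problems.

We take hypotheses from the reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ of a bounded Mercer kernel $K$ on $\mathcal X^2$, so that $f(x,x')=\langle f,K_{(x,x')}\rangle_K$. The target is the *regularization function* $f_\lambda$, which minimizes the risk plus $\frac\lambda2\|f\|_K^2$. An online algorithm approximates $f_\lambda$ by pairing each new example with the earlier ones and taking one subgradient step. The current iterate depends on those earlier examples, so the steps are biased.

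For the hinge loss and step sizes $1/(\lambda t)$, Guo, Ying and Zhou [7] proved that
$$\mathbb E\|f_{T+1}-f_\lambda\|_K^2=\mathcal O\Big(\frac{\log T}{\lambda^2T}\Big).$$
With high probability, their approach reaches only the order $1/(\lambda^2\sqrt T)$.

In this paper we show that, once $T$ exceeds a constant multiple of $1/\lambda$, the same iterate satisfies
$$\|f_{T+1}-f_\lambda\|_K^2=\mathcal O\Big(\frac{p_\lambda\log(8/\delta)}{\lambda^2T}+\frac{\log^2(8/\delta)}{\lambda^2T^2}\Big)$$
with probability at least $1-\delta$. Here $p_\lambda\le1$ is at most twice the minimal regularized risk. This removes the factor $\log T$, settles the high-probability question, and gains a full power of $\lambda$ on separable problems. To our knowledge, the last gain is new even for the univariate hinge loss. We also prove that no estimator has a better rate, and we describe the behavior of the algorithm for general step sizes.

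Section 2 presents the algorithm and the results, and Section 2.1 compares them with earlier work. Section 3 contains the proofs. Section 4 lists some remaining questions.

## 2 Learning algorithm and main results

We consider pairwise losses $\phi(r(y,y')f(x,x'))$, where $r:\mathcal Y^2\to[-M,M]$ is measurable. The function $\phi:\mathbb R\to[0,\infty)$ is assumed to be convex, nonincreasing and $1$-Lipschitz, with $\phi(0)=1$. Examples are the hinge loss $(1-s)_+$ treated in [7] and the logistic loss $\log_2(1+2^{-s})$. We write $\phi'$ for the left derivative and put
$$\kappa=\sup_{x,x'}\sqrt{K((x,x'),(x,x'))},\qquad G=\kappa M>0.$$
The letter $C$ denotes absolute constants.

**Definition 1** ([7]) Let $\lambda>0$, and let $\eta_t$, $t\ge2$, be deterministic step sizes with $0<\lambda\eta_t<1$. Online regularized pairwise learning (ORPL) starts from $f_1=f_2=0$ and sets, for $t\ge2$,
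$$f_{t+1}=f_t-\eta_t\Big[\frac1{t-1}\sum_{j=1}^{t-1}\phi'\big(r(y_t,y_j)f_t(x_t,x_j)\big)\,r(y_t,y_j)K_{(x_t,x_j)}+\lambda f_t\Big].\tag{1}$$

The risk and the regularized risk are
$$\mathcal E(f)=\iint\phi\big(r(y,y')f(x,x')\big)\,d\rho(z)\,d\rho(z'),\qquad\mathcal E_\lambda(f)=\mathcal E(f)+\frac\lambda2\|f\|_K^2 .$$
Let $f_\lambda$ be the minimizer of $\mathcal E_\lambda$ over $\mathcal H_K$, and define
$$p_\lambda=\mathcal E(f_\lambda)+\lambda\|f_\lambda\|_K^2 .\tag{2}$$
Then $\mathcal E_\lambda(f_\lambda)\le p_\lambda\le2\mathcal E_\lambda(f_\lambda)$. Lemma 3.1 below shows that $p_\lambda\le1$, and hence $\|f_\lambda\|_K^2\le1/\lambda$.

Most of our lower bounds use one fixed problem, the *discrete model*. It has $\mathcal X=\{0,1,2,\dots\}$, $\mathcal Y=\{\pm1\}$, $r(y,y')=yy'$, the hinge loss, and the kernel $K((x,x'),(u,u'))=\mathbf 1\{x=u\}$. In this model $G=1$.

Our first theorem concerns almost sure convergence.

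**Theorem 1** *If*
$$\sum_{t=2}^\infty\eta_t=\infty\quad\text{and}\quad\lim_{t\to\infty}\eta_t\log t=0,\tag{3}$$
*then $\|f_T-f_\lambda\|_K\to0$ almost surely. Conversely, for each $0<\lambda\le1$ there is a distribution in the discrete model for which almost sure convergence with nonincreasing step sizes implies (3).*

To state rates, fix $T\ge2$ and define
$$\Pi_T=\prod_{t=2}^T(1-\lambda\eta_t),\qquad w_t=\lambda\eta_t\prod_{s=t+1}^T(1-\lambda\eta_s),\qquad W_T=\sum_{t=2}^Tw_t^2.\tag{4}$$

**Theorem 2** *For all step sizes in Definition 1 and all $T\ge2$,*
$$\mathbb E\|f_{T+1}-f_\lambda\|_K^2\le82\Big(\Pi_T^2\|f_\lambda\|_K^2+\frac{G^2W_T}{\lambda^2}\Big).\tag{5}$$
*For $0<\delta<1$, with probability at least $1-\delta$,*
$$\|f_{T+1}-f_\lambda\|_K\le\Pi_T\|f_\lambda\|_K+\frac{G\sqrt{W_T}}\lambda\Big(9+5\sqrt{\log(1/\delta)}\Big).\tag{6}$$
*In the discrete model with $0<\lambda\le1$,*
$$\frac13\Big(\frac{\Pi_T^2}\lambda+\frac{W_T}{\lambda^2}\Big)\le\sup_\rho\mathbb E\|f_{T+1}-f_\lambda\|_K^2\le82\Big(\frac{\Pi_T^2}\lambda+\frac{W_T}{\lambda^2}\Big).$$

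For $\eta_t=1/(\lambda t)$ we have $\Pi_T=w_t=1/T$. Since $\|f_\lambda\|_K\le G/\lambda$ by Lemma 3.1, inequality (5) gives
$$\mathbb E\|f_{T+1}-f_\lambda\|_K^2\le\frac{82G^2}{\lambda^2T}.\tag{7}$$
For $\eta_t=c/(\lambda t)$, the worst-case order in $T$ is $T^{-2c}$ if $0<c<\frac12$, $T^{-1}\log T$ if $c=\frac12$, and $T^{-1}$ if $\frac12<c<2$.

The next theorem is our main result. It shows that the error is smaller when the regularized risk is small, although the algorithm does not know this risk.

**Theorem 3** *Let $\eta_t=1/(\lambda t^\theta)$ with $0<\theta\le1$, and let $T\ge2$ satisfy $\lambda T^\theta\ge G^2$. For $0<\delta<1$, with probability at least $1-\delta$,*
$$\|f_{T+1}-f_\lambda\|_K\le\frac{55G}\lambda\bigg(\sqrt{\frac{p_\lambda\log(8/\delta)}{T^\theta}}+\frac{\log(8/\delta)}{T^\theta}\bigg).\tag{8}$$
*Moreover,*
$$\mathbb E\|f_{T+1}-f_\lambda\|_K^2\le\frac{CG^2p_\lambda}{\lambda^2T^\theta}.\tag{9}$$
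*If $\theta=1$, then almost surely*
$$\limsup_{t\to\infty}\sqrt{\frac t{\log\log t}}\;\|f_{t+1}-f_\lambda\|_K\le\frac{110\,G\sqrt{p_\lambda}}\lambda.\tag{10}$$

For example, suppose that $\mathcal E(f^*)=0$ for some $f^*\in\mathcal H_K$. Then $p_\lambda\le\lambda\|f^*\|_K^2$, and (9) with $\theta=1$ is $\mathcal O(1/(\lambda T))$. At $\lambda=T^{-1/2}$ this is $\mathcal O(T^{-1/2})$, whereas a bound of order $1/(\lambda^2T)$ does not tend to zero.

In the following theorem, $\hat f$ ranges over all estimators based on $z_1,\dots,z_T$, including batch estimators.

**Theorem 4** *Let $T\ge2$. In parts (i) and (ii), consider the discrete model with $0<\lambda\le\varepsilon\le1$, and let $\mathcal P_\varepsilon=\{\rho:\mathcal E_\lambda(f_\lambda)\le\varepsilon\}$.*

*(i) We have*
$$\frac1{216}\,\frac\varepsilon\lambda\min\Big\{1,\frac1{\lambda T}\Big\}\le\inf_{\hat f}\sup_{\rho\in\mathcal P_\varepsilon}\mathbb E\|\hat f-f_\lambda\|_K^2\le C\,\frac\varepsilon\lambda\min\Big\{1,\frac1{\lambda T}\Big\}.$$
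*The upper bound is attained by ORPL with $\eta_t=1/(\lambda t)$ if $\lambda T\ge1$, and by $\hat f=0$ otherwise.*

*(ii) If $L\ge1$ and $T\ge\varepsilon L/\lambda^2$, then*
$$\inf_{\hat f}\sup_{\rho\in\mathcal P_\varepsilon}\mathbb P\Big\{\|\hat f-f_\lambda\|_K\ge\frac1{9\lambda}\sqrt{\frac{\varepsilon L}T}\Big\}\ge\frac{e^{-L}}4 .$$

*(iii) Let $K$, $r$, $\phi$ and $\lambda$ be arbitrary. Suppose that the regularization functions of two distributions are at distance $D$. Then every estimator has $\mathbb E\|\hat f-f_\lambda\|_K^2\ge D^2/(432T)$ under some mixture of the two.*

Part (i) shows that (9) with $\theta=1$ is optimal in $T$, $\lambda$ and $p_\lambda$ simultaneously. It also explains the condition $\lambda T\ge G^2$: for smaller $T$, the zero function is already minimax optimal up to a constant. Part (ii) matches the dependence of (8) on $\delta$ in the stated range.

It was asked in [7] whether conditions on the step sizes and the RKHS can produce an exponential rate. By part (iii), no such rate holds uniformly in $\rho$ unless $f_\lambda$ does not depend on $\rho$.

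We finally turn to the generalization error. Let $\mathcal E^*$ be the infimum of $\mathcal E$ over all measurable functions, and let $\mathcal D(\lambda)=\mathcal E_\lambda(f_\lambda)-\mathcal E^*$. Let $\mathcal R(f)=(\rho\otimes\rho)\{r(y,y')f(x,x')\le0\}$ be the misclassification error on pairs.

**Corollary 5** *Let $\eta_t=1/(\lambda t)$ and $T\ge2$. Then*
$$\mathbb E\,\mathcal E_\lambda(f_{T+1})-\mathcal E_\lambda(f_\lambda)\le\frac{CG^2\log T}{\lambda T}.\tag{11}$$
*Suppose also that $\mathcal D(\lambda)\le c\lambda^\beta$ for all $\lambda>0$, where $0<\beta\le1$.*

*(i) The choice $\lambda=(\log T/T)^{1/(1+\beta)}$ gives $\mathbb E\,\mathcal E(f_{T+1})-\mathcal E^*=\mathcal O\big((\log T/T)^{\beta/(1+\beta)}\big)$.*

*(ii) Assume $\mathcal E^*=0$, $0<\delta<1$ and $L=\log(8/\delta)\le T$. Take $\lambda=A(L/T)^{1/(2-\beta)}$, where $A$ is sufficiently large in terms of $c$ and $G$. Then $\mathcal R(f_{T+1})\le2cA^\beta(L/T)^{\beta/(2-\beta)}$ with probability at least $1-\delta$.*

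Part (i) doubles the exponent $\beta/(2+2\beta)$ of [7, Corollary 4]. For $\beta=1$, part (ii) gives an error of order $\log(8/\delta)/T$.

### 2.1 Related work and discussion

The closest work is [7]. For the hinge loss, it proves convergence in expectation when $\eta_t\to0$ and $\sum_t\eta_t=\infty$. It also proves the mean square rates $1/(\lambda^2T^\theta)$ for $\theta<1$ and $\log T/(\lambda^2T)$ for $\theta=1$. Theorem 3 improves both rates. Theorem 1 shows that almost sure convergence requires a strictly stronger condition on the step sizes.

Wang et al. [23] and Kar et al. [11] bound the average risk of the iterates of an online pairwise learner. Yang et al. [24] pair each example with its predecessor only. For strongly convex losses they obtain an expected excess risk of order $G^2/(\lambda T)$ for an average of the iterates. Last iterates have been analyzed for the least squares loss in [2, 22, 26], and for convex losses without regularization in [13]. None of these results gives (8) or (9).

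If $K$ and $r$ ignore the second example of each pair, then (1) becomes the univariate algorithm of [25], and the general theory of strongly convex stochastic gradient descent applies. That theory bounds the squared distance by $\mathcal O(G^2/(\lambda^2T))$ in expectation [17] and by $\mathcal O(G^2\log(1/\delta)/(\lambda^2T))$ with high probability [9, 16]. Time-uniform versions appear in [16]. Theorem 3 multiplies the leading term by $p_\lambda$, and it also allows the biased steps of (1). Remark 3.1 shows that this gain is false for general nonnegative convex Lipschitz losses. For function values, a factor $\log T$ as in (11) is necessary on general strongly convex problems [5, 9].

Small-loss bounds are familiar for smooth losses, where a small loss forces a small gradient [19]. The hinge loss lacks this property. For it, small-loss bounds are known for the risk of the batch minimizer [28] and for the misclassification error of perceptron-type methods [4, 6]. They do not concern the distance from an online iterate to $f_\lambda$.

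Several ideas in our proofs come from elsewhere:

- The first assertion of Lemma 3.1 is the general representer theorem [20, Chapter 5].
- Lemma 3.2 adapts the counting argument for the perceptron [6].
- The martingale decomposition of a norm goes back to Yurinskii [27], and normalization by a running maximum is used in [10].
- Lemma 3.5 builds on the stability arguments of [1, 3].
- Condition (3) is a classical sufficient condition in stochastic approximation [12].
- The proof of (11) uses the suffix averages of Shamir and Zhang [18].

Our analysis differs from [7] in two main ways. Monotonicity of subgradients moves all the noise to the fixed function $f_\lambda$, and Hardy's inequality then controls the reuse of old examples. In addition, the total size of the updates is bounded in terms of the error itself, which leads to a quadratic inequality for that error.

## 3 Technical results and proofs

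We drop the subscript $K$ from norms and inner products. We write $p=p_\lambda$, $a_t=\lambda\eta_t$, $\mu=\lambda f_\lambda$ and $\mathcal F_t=\sigma(z_1,\dots,z_t)$. Unless stated otherwise, sums over $t$ run from $2$ to $T$.

### 3.1 General technical results

Let $\Phi(z,z')=r(y,y')K_{(x,x')}$ and $\Phi_{tj}=\Phi(z_t,z_j)$, so that $\|\Phi\|\le G$. Put $\alpha_{tj}=-\phi'(\langle f_t,\Phi_{tj}\rangle)\in[0,1]$ and
$$\widehat{\mathcal E}^t(f)=\frac1{t-1}\sum_{j<t}\phi(\langle f,\Phi_{tj}\rangle),\qquad h_t=\frac1{t-1}\sum_{j<t}\alpha_{tj}\Phi_{tj},\qquad\bar\alpha_t=\frac1{t-1}\sum_{j<t}\alpha_{tj}.$$
Then $-h_t\in\partial\widehat{\mathcal E}^t(f_t)$ and $\|h_t\|\le G\bar\alpha_t$. Algorithm (1) reads $\lambda f_{t+1}=(1-a_t)\lambda f_t+a_th_t$. Therefore
$$\lambda f_{T+1}=\sum_tw_th_t,\qquad\Pi_T+\sum_tw_t=1,\qquad\lambda\|f_t\|\le G.\tag{12}$$

Let $\tau=-\phi'(0)\in[0,1]$. Convexity and nonnegativity give $\phi(s)\ge(1-\tau s)_+$, and hence
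$$\alpha\le\phi(s)+\tau\alpha s\qquad\text{for all }\alpha\in[0,1],\ s\in\mathbb R.\tag{13}$$

**Lemma 3.1** There is a measurable $\alpha^*:\mathcal Z^2\to[0,1]$ such that $-\alpha^*\in\partial\phi(\langle f_\lambda,\Phi\rangle)$ pointwise and $\mathbb E[\alpha^*\Phi]=\mu$. Moreover,
$$\mathbb E\alpha^*\le p,\qquad\|\mu\|\le Gp,\qquad\tfrac34\min\{1,\lambda/G^2\}\le p\le1 .$$

*Proof* Let $\mathcal A$ be the set of measurable $\alpha$ with $-\alpha\in\partial\phi(\langle f_\lambda,\Phi\rangle)$. It is bounded, closed and convex in $L^2(\rho\otimes\rho)$. Thus $\{\mathbb E[\alpha\Phi]:\alpha\in\mathcal A\}$ is convex and weakly compact. By dominated convergence, the one-sided derivative of $\mathcal E_\lambda$ at $f_\lambda$ in a direction $g$ equals $\max_{\alpha\in\mathcal A}\langle\mu-\mathbb E[\alpha\Phi],g\rangle$. This is nonnegative for every $g$, so the separation theorem yields $\alpha^*$.

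Apply (13) with $\alpha=\alpha^*$ and $s=\langle f_\lambda,\Phi\rangle$, and integrate. We get $\mathbb E\alpha^*\le\mathcal E(f_\lambda)+\tau\lambda\|f_\lambda\|^2\le p$, and so $\|\mu\|\le Gp$. Strong convexity gives $1=\mathcal E_\lambda(0)\ge\mathcal E_\lambda(f_\lambda)+\frac\lambda2\|f_\lambda\|^2=p$. Finally, with $s=G\|f_\lambda\|$ we have $p\ge(1-s)_++\lambda s^2/G^2$, and $(1-s)_++s^2\ge\frac34$. □

Define
$$h_t^*=\frac1{t-1}\sum_{j<t}\alpha^*(z_t,z_j)\Phi_{tj},\qquad\xi_t=h_t^*-\mu.$$
Since $-h_t^*\in\partial\widehat{\mathcal E}^t(f_\lambda)$, monotonicity of the subdifferential gives
$$\langle f-f_\lambda,h-\mu\rangle\le\langle f-f_\lambda,\xi_t\rangle\qquad\text{whenever }-h\in\partial\widehat{\mathcal E}^t(f).\tag{14}$$

The next lemma bounds the total size of the updates.

**Lemma 3.2** For every sample,
$$\sum_tw_t\bar\alpha_t\le p+\sum_tw_t\big(\widehat{\mathcal E}^t(f_\lambda)-\mathcal E(f_\lambda)\big)+\lambda\|f_{T+1}-f_\lambda\|\,\|f_\lambda\|.$$

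*Proof* Apply (13) with $\alpha=\alpha_{tj}$ and $s=\langle f_\lambda,\Phi_{tj}\rangle$, and average over $j$. This gives $\bar\alpha_t\le\widehat{\mathcal E}^t(f_\lambda)+\tau\langle h_t,f_\lambda\rangle$. By (12),
$$\tau\sum_tw_t\langle h_t,f_\lambda\rangle=\tau\lambda\langle f_{T+1},f_\lambda\rangle\le\lambda\|f_\lambda\|^2+\lambda\|f_{T+1}-f_\lambda\|\,\|f_\lambda\|.$$
The claim follows because $\sum_tw_t\le1$. □

For fixed $T$ and $L\ge1$, we use the notation
$$P_t=\prod_{s=t}^T(1-a_s),\qquad v_t=\lambda P_t(f_t-f_\lambda),\qquad\bar w=\max_{2\le t\le T}w_t,\qquad\Gamma=\sqrt{p\bar wL}+\bar wL,$$
where $P_{T+1}=1$. Theorem 3 will follow from a maximal inequality that holds for general step sizes.

**Theorem 6** *For all step sizes in Definition 1, all $T\ge2$ and all $L\ge1$, with probability at least $1-8e^{-L}$,*
$$\max_{2\le t\le T+1}\|v_t\|\le\Pi_T\|\mu\|+4G^2\bar w\|f_\lambda\|+50G\Gamma .$$

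Its proof needs two concentration lemmas. The first is a standard form of Bernstein's inequality.

**Lemma 3.3** Let $D_1,\dots,D_n$ be bounded real martingale differences, and let $V,b,L>0$. Let $\Omega_0$ be the event that
$$\sum_i\mathbb E\big[|D_i|^q\mid\mathcal F_{i-1}\big]\le\frac{q!}2Vb^{q-2}\qquad\text{for all integers }q\ge2.$$
Then $\mathbb P\big(\Omega_0\cap\{\max_k\sum_{i\le k}D_i>\sqrt{2VL}+bL\}\big)\le e^{-L}$.

*Proof* For $0<\vartheta<1/b$, put $\Lambda_k=\sum_{i\le k}\sum_{q\ge2}\vartheta^q\,\mathbb E[|D_i|^q\mid\mathcal F_{i-1}]/q!$. The process $\exp(\vartheta\sum_{i\le k}D_i-\Lambda_k)$ is a nonnegative supermartingale starting at $1$. It therefore exceeds $e^L$ with probability at most $e^{-L}$. On $\Omega_0$ we have $\Lambda_k\le V\vartheta^2/(2-2b\vartheta)$. Now take $1/\vartheta=b+\sqrt{V/(2L)}$. □

The total weight that $z_j$ receives as the second member of a pair is
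$$c_j=\sum_{t=j+1}^T\frac{w_t}{t-1}.$$
The dual form of Hardy's inequality [8, Theorem 331] states that $\sum_j(\sum_{n\ge j}b_n/n)^q\le q^q\sum_nb_n^q$ for $b_n\ge0$ and $q>1$. Hence
$$\sum_jc_j^q\le q^q\sum_tw_t^q\le q^q\,\bar w^{\,q-1}.\tag{15}$$
The largest $c_j$ can be of order $\bar w\log T$. However, the growth $q^q$ in (15) is within what Lemma 3.3 allows, so no logarithm appears in the next lemma.

**Lemma 3.4** Let $H$ be a separable Hilbert space and let $L\ge1$.

(i) Suppose $\psi:\mathcal Z\to H$ satisfies $\|\psi\|\le1$ and $\mathbb E\|\psi\|^2\le p$. Then, with probability at least $1-e^{-L}$,
$$B:=\sum_tw_t\Big\|\frac1{t-1}\sum_{j<t}\psi(z_j)-\mathbb E\psi\Big\|\le6\Gamma.$$

(ii) Suppose $\Psi:\mathcal Z^2\to H$ satisfies $\|\Psi\|\le1$ and $\mathbb E\|\Psi\|^2\le p$. Put $\Psi_t=\frac1{t-1}\sum_{j<t}\Psi(z_t,z_j)$. Let $\nu_t\in H$ be $\mathcal F_{t-1}$-measurable with $\|\nu_t\|\le1$. Then, with probability at least $1-4e^{-L}$,
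$$\max_{2\le k\le T}\Big|\sum_{t=2}^kw_t\langle\nu_t,\Psi_t-\mathbb E\Psi\rangle\Big|\le11\Gamma.$$

*Proof* (i) Consider the step function equal to $w_t$ on $(t-2,t-1]$. It is at most $\bar w$ and has integral at most $1$. Since $s^{-1/2}$ is decreasing,
$$\mathbb EB\le\sqrt p\sum_t\frac{w_t}{\sqrt{t-1}}\le\sqrt p\;\bar w\int_0^{1/\bar w}s^{-1/2}ds=2\sqrt{p\bar w}.$$

Replacing $z_j$ by $z'$ changes $B$ by at most $c_j\|\psi(z_j)-\psi(z')\|$. Thus $D_j=\mathbb E[B\mid\mathcal F_j]-\mathbb E[B\mid\mathcal F_{j-1}]$ satisfies $|D_j|\le c_jY_j$, where $Y_j=\int\|\psi(z_j)-\psi(z')\|\,d\rho(z')$. The variable $Y_j$ is independent of $\mathcal F_{j-1}$, with $Y_j\le2$ and $\mathbb EY_j^2\le2p$.

By induction, $q^q\le2e^{q-2}q!$ for $q\ge2$. So (15) gives
$$\sum_j\mathbb E\big[|D_j|^q\mid\mathcal F_{j-1}\big]\le2p\,2^{q-2}q^q\bar w^{\,q-1}\le\frac{q!}2(8p\bar w)(2e\bar w)^{q-2}.$$
By Lemma 3.3, $B\le\mathbb EB+4\sqrt{p\bar wL}+2e\bar wL\le6\Gamma$ with probability at least $1-e^{-L}$.

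(ii) Let $\overline\Psi_t=\mathbb E[\Psi_t\mid\mathcal F_{t-1}]$. Apply (i) to $\psi(z')=\int\Psi(z,z')\,d\rho(z)$. With probability at least $1-e^{-L}$,
$$\sum_tw_t\|\overline\Psi_t-\mathbb E\Psi\|\le6\Gamma.$$

It remains to treat the martingale differences $D_t=w_t\langle\nu_t,\Psi_t-\overline\Psi_t\rangle$. The function $\chi(z')=\int\|\Psi(z,z')\|^2d\rho(z)$ takes values in $[0,1]$, and $\mathbb E\chi^2\le\mathbb E\chi\le p$. By Jensen's inequality and (i) applied to $\chi$, with probability at least $1-e^{-L}$,
$$\sum_t\mathbb E[D_t^2\mid\mathcal F_{t-1}]\le\bar w\sum_t\frac{w_t}{t-1}\sum_{j<t}\chi(z_j)\le\bar w(p+6\Gamma)\le\bar w\big(\sqrt p+3\sqrt{\bar wL}\big)^2=:V.$$
We have $|D_t|\le2\bar w$ and $3^{q-2}\le q!/2$. So on this event the condition of Lemma 3.3 holds for $\pm D_t$ with $b=2\bar w/3$. Outside a further event of probability at most $2e^{-L}$, all partial sums of the $D_t$ have modulus at most $\sqrt{2VL}+bL\le5\Gamma$. Adding the two bounds proves (ii). □

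*Proof of Theorem 6* We have $v_2=-\Pi_T\mu$ and $v_{t+1}=v_t+w_t(h_t-\mu)$. By Lemma 3.1,
$$\|h_t-\mu\|^2\le G^2(\bar\alpha_t+p)^2\le2G^2(\bar\alpha_t+p).$$
Together with (14), this gives
$$\|v_{t+1}\|^2\le\|v_t\|^2+2w_t\langle v_t,\xi_t\rangle+2G^2\bar w\,w_t(\bar\alpha_t+p).\tag{16}$$
Let $R_t=\max_{2\le s\le t}\|v_s\|$ and $R=R_{T+1}$. We estimate the sums of the last two terms of (16).

*Estimation of the noise term.* Put $\nu_t=v_t/R_t$, with $\nu_t=0$ if $R_t=0$. Let $S_k=\sum_{t=2}^kw_t\langle\nu_t,\xi_t\rangle$. The function $\Psi=\alpha^*\Phi/G$ satisfies $\|\Psi\|\le1$ and $\mathbb E\|\Psi\|^2\le\mathbb E\alpha^*\le p$. By Lemma 3.4(ii), $\max_k|S_k|\le11G\Gamma$ with probability at least $1-4e^{-L}$. Since $R_t$ is nondecreasing, summation by parts then gives, for all $k\le T$,
$$\sum_{t=2}^kw_t\langle v_t,\xi_t\rangle=R_kS_k-\sum_{t=2}^{k-1}(R_{t+1}-R_t)S_t\le22G\Gamma R.$$

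*Estimation of the update term.* The real function $\Psi=\phi(\langle f_\lambda,\Phi\rangle)/(1+G\|f_\lambda\|)$ takes values in $[0,1]$, and $\mathbb E\Psi^2\le\mathbb E\Psi\le p$. Apply Lemma 3.4(ii) with $\nu_t=1$, and then Lemma 3.2. Since $\lambda\|f_{T+1}-f_\lambda\|\le R$, with probability at least $1-4e^{-L}$ we have
$$\sum_tw_t\bar\alpha_t\le p+11(1+G\|f_\lambda\|)\Gamma+R\|f_\lambda\|.$$

Suppose that both events occur, and put $J=G^2\bar w\|f_\lambda\|$. Sum (16) up to the index at which $R$ is attained. Using $p\bar w\le\Gamma^2$ and $\bar w\le\Gamma$, we get
$$\begin{aligned}R^2&\le\Pi_T^2\|\mu\|^2+(44G\Gamma+2J)R+4G^2p\bar w+22G^2\bar w\Gamma+22JG\Gamma\\&\le(44G\Gamma+2J)R+\big(\Pi_T\|\mu\|+6G\Gamma+2J\big)^2.\end{aligned}$$
For $a,b\ge0$, the inequality $R^2\le aR+b^2$ implies $R\le a+b$. Hence $R\le\Pi_T\|\mu\|+4J+50G\Gamma$. □

**Remark 3.1** The assumption that $\phi$ is nonincreasing cannot be dropped from Theorem 3. In the discrete model, replace the loss by $|1-s|$ and the kernel by $(1+\mathbf 1\{x=u\})/2$. Let $y=1$, let $x$ be uniform on $\{1,\dots,d\}$, and take $\eta_t=1/(\lambda t)$. Then $\Phi=(\mathbf e_*+\mathbf e_x)/\sqrt2$ with orthonormal $\mathbf e_*,\mathbf e_1,\mathbf e_2,\dots$, and $\mathcal E_\lambda(f_\lambda)\le\mathcal E_\lambda(\sqrt2\,\mathbf e_*)=\lambda$.

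As $d\to\infty$, the points $x_2,\dots,x_T$ are distinct with probability tending to one. In that case $f_{T+1}$ has $T-1$ coordinates of modulus $1/(\sqrt2\lambda T)$. The corresponding coordinates of $f_\lambda$ tend to zero, by symmetry and the bound $\|f_\lambda\|^2\le2$. So the mean square error is at least of order $1/(\lambda^2T)$, although $p_\lambda\le2\lambda$.

To obtain the sharp quantity $W_T$ in Theorem 2, we compare (1) with an implicit scheme. Set $g_2=0$ and
$$g_{t+1}=\arg\min_{g\in\mathcal H_K}\Big\{\frac12\|g-(1-a_t)g_t\|^2+\eta_t\widehat{\mathcal E}^t(g)\Big\},\qquad u_t=\lambda P_t(g_t-f_\lambda).\tag{17}$$
Let $\gamma_j=w_j+c_j$ for $1\le j\le T$, where $w_1=0$. By (15),
$$\sum_jc_j^2\le4W_T,\qquad\sum_j\gamma_j^2\le9W_T.\tag{18}$$

**Lemma 3.5** The following statements hold.

(i) For every sample, $\lambda^2\|f_{T+1}-g_{T+1}\|^2\le12G^2W_T$.

(ii) Replacing $z_j$ by another point changes each of $u_2,\dots,u_{T+1}$ by at most $2G\gamma_j$ in norm.

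(iii) $\mathbb E\|u_{T+1}\|^2\le\Pi_T^2\|\mu\|^2+25G^2W_T$.

*Proof* The optimality condition for (17) is $g_{t+1}=(1-a_t)g_t+\eta_t\tilde h_t$, where $-\tilde h_t\in\partial\widehat{\mathcal E}^t(g_{t+1})$. Since $\widehat{\mathcal E}^t$ is $G$-Lipschitz, $\|\tilde h_t\|\le G$. It follows that $\lambda\|g_t\|\le G$ and $\|g_{t+1}-g_t\|\le2G\eta_t$.

(i) Monotonicity gives $\langle h_t-\tilde h_t,f_t-g_{t+1}\rangle\le0$, so $\langle h_t-\tilde h_t,f_t-g_t\rangle\le4G^2\eta_t$. Expanding the square, we get
$$\|f_{t+1}-g_{t+1}\|^2\le(1-a_t)^2\|f_t-g_t\|^2+12G^2\eta_t^2.$$
Iterating proves (i).

(ii) If two $1$-strongly convex functions differ by an $\ell$-Lipschitz function, their minimizers are at distance at most $\ell$. This follows by adding the two strong convexity inequalities.

Replacing $z_j$ changes $\widehat{\mathcal E}^t$ by a $2G\epsilon_{tj}$-Lipschitz function. Here $\epsilon_{tj}$ equals $0$ for $t<j$, $1$ for $t=j$, and $1/(t-1)$ for $t>j$. Marking the modified sequences with primes, we obtain
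$$\|g_{t+1}-g'_{t+1}\|\le(1-a_t)\|g_t-g_t'\|+2G\eta_t\epsilon_{tj}.$$
Equivalently, $\|u_{t+1}-u'_{t+1}\|\le\|u_t-u'_t\|+2Gw_t\epsilon_{tj}$. Summing over $t$ proves (ii).

(iii) We have $u_{t+1}-u_t=w_t(\tilde h_t-\mu)$. Applying (14) at $f=g_{t+1}$ gives
$$\|u_{t+1}\|^2-\|u_t\|^2\le2w_t\langle u_{t+1},\xi_t\rangle-\|u_{t+1}-u_t\|^2\le2w_t\langle u_t,\xi_t\rangle+w_t^2\|\xi_t\|^2.$$
Since $\mathbb Eh_t^*=\mu$, we have $\mathbb E\|\xi_t\|^2\le G^2$.

Let $\bar\xi(z')=\int\alpha^*(z,z')\Phi(z,z')\,d\rho(z)-\mu$. Then $\mathbb E\bar\xi=0$, $\mathbb E\|\bar\xi\|^2\le G^2$ and $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=\frac1{t-1}\sum_{j<t}\bar\xi(z_j)$. Let $u_t^{(j)}$ be computed with an independent copy in place of $z_j$. It is independent of $z_j$, so (ii) gives
$$\mathbb E\langle u_t,\bar\xi(z_j)\rangle=\mathbb E\langle u_t-u_t^{(j)},\bar\xi(z_j)\rangle\le2G^2\gamma_j.$$
Summing over $t$, we find
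$$\mathbb E\|u_{T+1}\|^2\le\Pi_T^2\|\mu\|^2+G^2W_T+4G^2\sum_jc_j\gamma_j.$$
By (18), the last sum is at most $6W_T$. □

### 3.2 Proofs of main results

We begin with Theorem 2, which is used in the proof of Theorem 1. In the discrete model, $f(x,x')$ depends only on $x$. We write it as $f(x)$ and identify $\mathcal H_K$ with $\ell^2$, with basis $\mathbf e_0,\mathbf e_1,\dots$.

*Proof of Theorem 2* By Lemma 3.5(i),
$$\lambda\|f_{T+1}-f_\lambda\|\le\|u_{T+1}\|+G\sqrt{12W_T}.$$
By Lemma 3.5(iii), the right side has $L^2$ norm at most $\Pi_T\|\mu\|+9G\sqrt{W_T}$. Since $(a+9b)^2\le82(a^2+b^2)$, this proves (5).

McDiarmid's inequality [14] applies to a function of independent variables with bounded differences $d_j$. It states that the function exceeds its mean by more than $s$ with probability at most $\exp(-2s^2/\sum_jd_j^2)$. For $\|u_{T+1}\|$, Lemma 3.5(ii) and (18) give $\sum_jd_j^2\le36G^2W_T$. Taking $s=G\sqrt{18W_T\log(1/\delta)}$ proves (6).

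The upper bound in the discrete model follows from (5). For the lower bound, let $d\ge1/\lambda$, and let $\rho_d$ be the distribution with $y=1$ and $x$ uniform on $\{1,\dots,d\}$. Then
$$f_\lambda=\frac1{\lambda d}\sum_{i=1}^d\mathbf e_i,\qquad\lambda f_{T+1}=\sum_tw_t\mathbf 1\{f_t(x_t)\le1\}\,\mathbf e_{x_t}.$$
By (12), $\sum_{i=1}^d(f_\lambda(i)-f_{T+1}(i))\ge\Pi_T/\lambda$. The Cauchy–Schwarz inequality gives
$$\|f_{T+1}-f_\lambda\|^2\ge\frac{\Pi_T^2}{\lambda^2d}.\tag{19}$$
Taking $d=\lceil1/\lambda\rceil$ shows that the supremum is at least $\Pi_T^2/(2\lambda)$.

Next let $d\to\infty$, so that $\|f_\lambda\|\to0$. With probability tending to one, $x_2,\dots,x_T$ are distinct, and then $\|f_{T+1}\|^2=W_T/\lambda^2$. So the supremum is also at least $W_T/\lambda^2$. The inequality $\max\{a/2,b\}\ge(a+b)/3$ completes the proof. □

*Proof of Theorem 1* Assume (3), and let $A_T=\sum_{t=2}^Ta_t$. Then $A_T\to\infty$, $\Pi_T\to0$ and $w_t\le a_te^{-(A_T-A_t)}$.

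If $A_t\le A_T/2$, then $w_t\le e^{-A_T/2}$. Otherwise $t>A_T/2$, and (3) gives $w_t\le a_t=o(1/\log A_T)$ uniformly in such $t$. Hence $W_T\le\bar w=o(1/\log A_T)$. The right side of (6) with $\delta=A_T^{-2}$ therefore tends to zero.

Let $T_k$ be the first $T$ with $A_T\ge k^{2/3}$. Since $\sum_kk^{-4/3}<\infty$, the Borel–Cantelli lemma gives $f_{T_k+1}\to f_\lambda$ almost surely. By (12), $\|f_{t+1}-f_t\|\le2G\eta_t$. So for $T_k\le T<T_{k+1}$,
$$\|f_{T+1}-f_{T_k+1}\|\le\frac{2G}\lambda\big((k+1)^{2/3}-k^{2/3}\big)\to0.$$
This proves convergence of the whole sequence.

For the converse, take $\rho_d$ with $d=\lceil2/\lambda\rceil$, and assume that $f_T\to f_\lambda$ almost surely. By (19), $\Pi_T\to0$. Since every $a_t<1$, it follows that $\sum_ta_t=\infty$.

For large $n$, put $m=\lfloor\frac12\log_2n\rfloor$. The interval $(n/2,n]$ contains $\lfloor n/(2m)\rfloor$ disjoint blocks of $m$ consecutive times. Each block avoids the input $1$ with probability at least $2^{-m}\ge n^{-1/2}$. The probability that no block does so is at most $\exp(-n^{-1/2}\lfloor n/(2m)\rfloor)$, which is summable in $n$.

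Almost surely, such a block $\{t,\dots,t+m-1\}$ therefore exists for all large $n$. As the step sizes are nonincreasing,
$$f_{t+m}(1)\le e^{-ma_n}f_t(1).$$
Both $f_{t+m}(1)$ and $f_t(1)$ tend to $1/(\lambda d)>0$. Thus $ma_n\to0$, that is, $\eta_n\log n\to0$. □

*Proof of Theorem 3* For $a_t=t^{-\theta}$ we have $w_t/w_{t+1}=((t+1)^\theta-1)/t^\theta\le1$. So $\bar w=w_T=T^{-\theta}$. Also $\Pi_T\le1/T$, which gives $\Pi_T\|\mu\|\le G\bar w\le G\Gamma$. Since $\lambda\|f_\lambda\|^2\le p$ and $G^2\bar w\le\lambda$,
$$G^2\bar w\|f_\lambda\|\le G\sqrt{p\bar w}\,\sqrt{G^2\bar w/\lambda}\le G\Gamma.$$
Theorem 6 now yields
$$\mathbb P\Big\{\max_{2\le t\le T+1}\|v_t\|>55G\Gamma\Big\}\le8e^{-L}\qquad(L\ge1).\tag{20}$$
Since $v_{T+1}=\lambda(f_{T+1}-f_\lambda)$, taking $L=\log(8/\delta)$ proves (8).

By Lemma 3.1, $\bar w\le\min\{1,\lambda/G^2\}\le4p/3$, so $\Gamma\le3L\sqrt{p\bar w}$. Hence $\|v_{T+1}\|/(165G\sqrt{p\bar w})$ exceeds $L$ with probability at most $8e^{-L}$, for every $L>0$. Its second moment is at most $16$, which proves (9).

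Finally let $\theta=1$, so that $v_{t+1}=\lambda(t/T)(f_{t+1}-f_\lambda)$. Apply (20) with $T=2^k$ and $L=2\log k$. By the Borel–Cantelli lemma, almost surely, for all large $k$ and all $2^{k-1}<t\le2^k$,
$$\lambda\sqrt t\,\|f_{t+1}-f_\lambda\|\le55G\sqrt{2T}\,\Gamma=110G\sqrt{p\log k}+o(1).$$
Since $\log k/\log\log t\to1$, this proves (10). □

*Proof of Theorem 4* The upper bound in (i) follows from (9) and from $\|f_\lambda\|^2\le2\varepsilon/\lambda$. For the lower bounds we use the methods of Assouad and Le Cam [21, Chapter 2].

Let $q=\varepsilon/6$. For $\sigma\in[-1,1]^d$, define $\rho^\sigma$ as follows. It gives mass $1-q$ to the point $(x,y)=(0,1)$. It gives mass $q/d$ to each input $i\in\{1,\dots,d\}$, with $\mathbb E[y\mid x=i]=\sigma_i$. Then $m_\sigma:=\mathbb Ey\ge1-2q\ge\frac23$. Also $\mathcal E_\lambda(\mathbf e_0)\le3q+\lambda/2\le\varepsilon$, so $\rho^\sigma\in\mathcal P_\varepsilon$.

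The functional $\mathcal E_\lambda$ is a sum of convex functions of single coordinates. For $1\le i\le d$ and $f(i)=s\in[-1,1]$, the $i$-th summand is $\frac qd(1-\sigma_im_\sigma s)+\frac\lambda2s^2$. Therefore
$$f_\lambda(i)=\frac{q\sigma_im_\sigma}{\lambda d}\qquad\text{whenever }q|\sigma_i|<\lambda d.\tag{21}$$

(i) Let $N=\max\{T,1/\lambda\}$ and $d=\lceil2qN\rceil$. Then $q<\lambda d$. Since $qN\ge\frac16$, we also have $d\le8qN$. Draw $\sigma$ uniformly from $\{\pm1\}^d$.

The input $i$ is absent from the sample with probability at least $1-qT/d\ge\frac12$. Given such a sample and the other signs, $\sigma_i$ is still uniform. By (21), the two possible values of $f_\lambda(i)$ differ by at least $4q/(3\lambda d)$. Summing over $i$, the Bayes risk of any estimator is at least
$$\frac d2\Big(\frac{2q}{3\lambda d}\Big)^2\ge\frac q{36\lambda^2N}=\frac\varepsilon{216\lambda^2N}.$$

(ii) We use Le Cam's two-point bound in the following form. Suppose that two distributions have affinity $\int\sqrt{d\rho\,d\rho'}\ge a$, and that their regularization functions are at distance at least $2s$. Then every estimator satisfies
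$$\mathbb P\{\|\hat f-f_\lambda\|\ge s\}\ge a^{2T}/4\tag{22}$$
under one of them.

Take $d=1$ and $\sigma=\pm\zeta$, where $\zeta=\sqrt{L/(\varepsilon T)}\le\lambda/\varepsilon\le1$. Then $q\zeta<\lambda$, so (21) allows
$$s=\frac{2q\zeta}{3\lambda}=\frac1{9\lambda}\sqrt{\frac{\varepsilon L}T}.$$
The affinity is $1-q+q\sqrt{1-\zeta^2}\ge1-q\zeta^2\ge e^{-2q\zeta^2}=e^{-L/(3T)}$. Now (22) proves (ii).

(iii) Call the two distributions $\rho$ and $\rho'$, and let $n=\lceil2\sqrt T\rceil\le3\sqrt T$. Consider the mixtures
$$\cos^2\Big(\frac{i\pi}{2n}\Big)\rho+\sin^2\Big(\frac{i\pi}{2n}\Big)\rho',\qquad i=0,\dots,n.$$
Some two consecutive mixtures have regularization functions at distance at least $D/n$. By the Cauchy–Schwarz inequality, their affinity is at least $a=\cos(\pi/(2n))$. Moreover, $a^{2T}\ge1-T\pi^2/(4n^2)\ge\frac13$. By (22), the mean square error under one of them is at least $\frac1{12}(D/(2n))^2\ge D^2/(432T)$. □

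*Proof of Corollary 5* For fixed $f$, put $\widetilde{\mathcal E}^t(f)=\mathbb E[\widehat{\mathcal E}^t(f)\mid\mathcal F_{t-1}]$ and
$$Q_t(f)=\widetilde{\mathcal E}^t(f)-\widetilde{\mathcal E}^t(f_\lambda)-\mathcal E(f)+\mathcal E(f_\lambda).$$
Let $\epsilon_j$ be independent Rademacher signs. We use the contraction lemma of [15]: if $|F_j(u)-F_j(u')|\le|H_j(u)-H_j(u')|$ for all $j,u,u'$, then for any function $F_0$,
$$\mathbb E\sup_u\Big[F_0(u)+\sum_j\epsilon_jF_j(u)\Big]\le\mathbb E\sup_u\Big[F_0(u)+\sum_j\epsilon_jH_j(u)\Big].$$
Symmetrize in $z_1,\dots,z_{t-1}$, apply Jensen's inequality in $z_t$, and then apply this lemma. For either sign we obtain
$$\mathbb E\sup_f\big[\pm Q_t(f)-\lambda\|f-f_\lambda\|^2\big]\le\mathbb E\sup_u\Big[\frac2{t-1}\sum_{j<t}\epsilon_j\langle u,\Phi_{tj}\rangle-\lambda\|u\|^2\Big]\le\frac{G^2}{\lambda(t-1)}.$$
Let $n=T+1$, $m=\lceil n/2\rceil$ and $U=G^2/(\lambda n)$. Combining the last bound with (7), which is trivially true for $T=1$, gives
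$$|\mathbb EQ_t(f_s)|\le CU\qquad(m\le s,t\le n).\tag{23}$$

The function $\widehat{\mathcal E}^t_\lambda=\widehat{\mathcal E}^t+\frac\lambda2\|\cdot\|^2$ is $\lambda$-strongly convex. Its subgradient $\lambda f_t-h_t$ at $f_t$ has norm at most $2G$. Expanding $\|f_{t+1}-g\|^2$ therefore gives, for every $g$,
$$\widehat{\mathcal E}^t_\lambda(f_t)-\widehat{\mathcal E}^t_\lambda(g)\le\frac\lambda2\big[(t-1)\|f_t-g\|^2-t\|f_{t+1}-g\|^2\big]+\frac{2G^2}{\lambda t}.$$
Let $m\le t\le n$, and let $g$ be either $f_\lambda$ or $f_s$ with $m\le s\le t$. Conditioning on $\mathcal F_{t-1}$ and using (23), we get
$$\mathbb E\big[\mathcal E_\lambda(f_t)-\mathcal E_\lambda(g)\big]\le\frac\lambda2\,\mathbb E\big[(t-1)\|f_t-g\|^2-t\|f_{t+1}-g\|^2\big]+CU.\tag{24}$$

Put $\Delta_t=\mathbb E\,\mathcal E_\lambda(f_t)-\mathcal E_\lambda(f_\lambda)$, and let $\bar\Delta_k$ be the average of $\Delta_{n-k},\dots,\Delta_n$. Summing (24) from $m$ to $n$ with $g=f_\lambda$, and using (7), gives $\bar\Delta_{n-m}\le CU$. For $1\le k\le n-m$, summing from $n-k$ to $n$ with $g=f_{n-k}$ gives $\bar\Delta_k\le\Delta_{n-k}+CU$. Hence
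$$k\bar\Delta_{k-1}=(k+1)\bar\Delta_k-\Delta_{n-k}\le k\bar\Delta_k+CU.$$
Dividing by $k$ and summing gives $\Delta_n=\bar\Delta_0\le CU\log n$, which is (11).

Part (i) follows from $\mathbb E\,\mathcal E(f_{T+1})-\mathcal E^*\le\Delta_n+\mathcal D(\lambda)$.

In part (ii) we have $p\le2c\lambda^\beta$ and $\lambda T\ge AL$. For $A$ large enough, Theorem 3 applies and gives, with probability at least $1-\delta$,
$$G\|f_{T+1}-f_\lambda\|\le55G^2\big(\sqrt{2cA^{\beta-2}}+A^{-1}\big)\le\tfrac12.$$
On this event, $\langle f_{T+1},\Phi\rangle\le0$ implies $\langle f_\lambda,\Phi\rangle\le\frac12$, and hence $\phi(\langle f_\lambda,\Phi\rangle)\ge\frac12$. Markov's inequality gives $\mathcal R(f_{T+1})\le2\mathcal E(f_\lambda)\le2c\lambda^\beta$. □

## 4 Conclusion

We have shown that the last iterate of ORPL with step sizes $1/(\lambda t)$ estimates $f_\lambda$ at the minimax mean square rate $G^2p_\lambda/(\lambda^2T)$ once $\lambda T\ge G^2$, with Bernstein-type tails. We have also found the worst-case error for general step sizes, and the exact condition on nonincreasing step sizes for almost sure convergence.

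Three questions remain. First, our lower bound on the dependence on the confidence level requires $T\ge\varepsilon L/\lambda^2$, and sharper tails may hold for smaller $T$. Second, we have not proved that the risk bounds of Corollary 5 are optimal. Third, algorithm (1) stores all past examples, and it would be useful to know which buffer rules preserve the factor $p_\lambda$.
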